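# A Doubly Logarithmic Capacity Law for Storage Control without Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much additional storage capacity makes up for not knowing the future. Stage costs are arbitrary i.i.d. convex functions, which covers stochastic prices and stochastic net demand. We compare a clairvoyant operator with a causal one that has the same power rating and $K$ times the energy capacity. The causal operator can always secure a fraction $1-\varepsilon$ of the clairvoyant value of storage with
$$K=2\log_2\log_2(1/\varepsilon)+O(1),$$
and this is best possible up to the additive constant. The factor does not depend on the distribution, the cost function, the price range or the size of the device. Earlier analyses give factors of order $1/\varepsilon$. The bound is attained by a modified greedy algorithm whose shadow prices give the storage level a fixed stationary law with doubly exponential tails. The same factor suffices when the distribution is unknown. The doubly logarithmic order persists for independent cycles with arbitrary dependence inside each cycle.

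## I. Introduction

Storage is often valued by optimizing its schedule against a known sequence of prices or demands [2]. A real operator does not know that sequence. The shortfall can be reduced by better forecasts or by more capacity, and this paper asks for the rate of exchange between the two.

Existing guarantees fall into two groups. The first compares a causal policy with a relaxation that drops the capacity limit. Qin, Chow, Yang and Rajagopal [1], building on Lyapunov optimization [3], introduced the online modified greedy (OMG) algorithm for general convex costs. Without dissipation, its gap to the relaxation is bounded by a multiple of the price range divided by the capacity. Faster rates are known under additional structure, with constants that depend on the instance [4], [5]. For unit trades and capacity $C$, Cohen [6] obtains a fraction $C/(C+1)$ of the value of unlimited storage and shows that this is tight; see also [7]. Any argument that passes through unlimited storage therefore needs capacity of order $1/\varepsilon$ in the worst case.

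The second group compares a causal operator with a clairvoyant one of the same capacity. For balancing with a constant penalty, the greedy policy is already optimal [8]. For i.i.d. arbitrage with unit storage, the tight ratio is $1/2$ [9]. Larger capacities are treated in [10], [11], and Brownian input with quadratic cost in [12]. The result closest in form to ours concerns another resource. In the single-choice prophet problem, $\Theta(\log\log(1/\varepsilon))$ times more i.i.d. draws recover a fraction $1-\varepsilon$ of the prophet's value [13]. In our problem both operators see the same disturbances, and only the capacity differs.

We make three contributions.

1. We give a modified greedy algorithm that obtains a fraction $1-\varepsilon$ of the clairvoyant value with the explicit capacity factor $4+6\ln(2\ln(1/\varepsilon))$.
2. We determine the optimal factor up to an additive constant. In particular, no finite factor matches the clairvoyant exactly on all instances.
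3. We show that knowledge of the distribution is unnecessary, and we extend the doubly logarithmic bound to periodic costs with correlation inside each cycle.

To our knowledge, no distribution-independent factor smaller than order $1/\varepsilon$ was previously available, even for arbitrage.

Our method starts from the classical layer-cake formula, which writes a convex cost as a mixture of balancing costs, one for each price. For each component, the optimality of greedy balancing limits what the clairvoyant can achieve. The difficulty is that one causal policy must compete on all components at once. We resolve it by showing that a prescribed log-concave law can be made the exact stationary law of a modified greedy algorithm. This decouples the components. Choosing a control through its stationary law is familiar for diffusions [12]. Our discrete construction uses the ideas behind Siegmund duality [14] and Pratt's comparison of risk aversion [15], together with standard random walk tools [16].

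Section II formulates the problem. Section III presents the algorithm and the results, Section IV illustrates them, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. Storage Model and Cost Functions

We use the model of [1]. The storage level obeys
$$s_{t+1}=\lambda s_t+u_t,\qquad u_t\in[U^{\min},U^{\max}],$$
where $U^{\min}\le0\le U^{\max}$. The level must stay in an interval of length $S$, the *capacity*.

In period $t$ the operator observes a random function $g_t$, chooses $u_t$ and pays $g_t(u_t)$. Any controllable inflow is optimized out of $g_t$. Conversion losses are included in $g_t$, provided that they leave it convex. With price $p_t$ and energy imbalance $\delta_t$, standard examples are:

- arbitrage, $g_t(u)=p_tu$;
- balancing, $g_t(u)=|\delta_t-u|$;
- storage co-located with uncertain generation, $g_t(u)=p_t(u-\delta_t)^+$.

Here $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

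**Assumption 1.** Unless stated otherwise:

- **A1.** There is no dissipation: $\lambda=1$.
- **A2.** The functions $g_1,g_2,\dots$ are i.i.d.
- **A3.** Each $g_t$ is convex and $D$-Lipschitz for some finite constant $D$.

None of our capacity factors depends on $D$.

### B. The Capacity Needed to Replace Foresight

A policy is *causal* if $u_t$ depends only on $g_1,\dots,g_t$ and independent randomization. Its value is its average saving over having no storage:
$$V(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\big[g_t(0)-g_t(u_t)\big].$$
Let $V^{\rm on}(S)$ be the supremum of $V(\pi)$ over causal policies with capacity $S$. The clairvoyant value is
$$V^{\rm off}(S)=\limsup_{T\to\infty}\frac1T\,\mathbb E\max_{u\text{ feasible}}\sum_{t=1}^T\big[g_t(0)-g_t(u_t)\big].$$
Neither depends on the initial level. Indeed, replaying a feasible sequence from another level, truncated at the bounds, changes the actions by at most $S$ in total.

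**Definition 1.** The *capacity factor* $K^\star(\varepsilon)$ is the infimum of all $K$ such that
$$V^{\rm on}(KS)\ge(1-\varepsilon)\,V^{\rm off}(S) \tag{1}$$
for every $S$ and every instance satisfying Assumption 1. The ramping limits are the same on both sides.

## III. The Prescribed-Law Greedy Algorithm

### A. Algorithm

Choose units in which the clairvoyant has capacity $S=1$. Its actions then lie in
$$\mathcal U=[U^{\min},U^{\max}]\cap[-1,1],$$
and we restrict our algorithm to the same set. We place the causal storage on $[-B,B]$, so that $K=2B$.

We describe the algorithm for strictly convex costs. In general it is run on $g_t(u)+\eta u^2$ with $\eta>0$. This weakens the guarantees by at most $\eta$, and letting $\eta\to0$ gives (1).

**Input data.** The design parameter is an even log-concave probability density $f$, positive on $[-B,B]$ and zero elsewhere. Let $F$ be its distribution function. For a shadow price $\theta$, define
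$$X_t(\theta)=\arg\min_{u\in\mathcal U}\big[g_t(u)-\theta u\big].$$
This is the amount the operator would charge if stored energy were worth $\theta$. It is continuous and nondecreasing in $\theta$. It equals $\min\mathcal U$ at $\theta=-D$ and $\max\mathcal U$ at $\theta=D$.

**Offline phase.** Put
$$R(y,\theta)=\mathbb E\,F\big(y-X_t(\theta)\big)-F(y).$$
For $y\in(-B,B)$, compute
$$\vartheta(y)=\max\{\theta\in[-D,D]:R(y,\theta)\ge0\},\qquad h(s)=\int_0^s\vartheta(y)\,dy. \tag{2}$$
Each $\vartheta(y)$ is a root of a monotone scalar equation. No Bellman equation is solved.

**Online phase.** After observing $g_t$, solve
$$\min_{u\in\mathcal U}\ g_t(u)-h(s_t+u)\quad\text{subject to}\quad s_t+u\in[-B,B]. \tag{3}$$

We call this the *prescribed-law greedy* (PLG) algorithm. OMG values stored energy at a price that is affine in the storage level. PLG uses the price curve $\vartheta$, evaluated at the level reached after the action. Lemma 3 shows that (3) is a convex program and that $F$ is stationary for the storage level, whatever the law of $g_t$.

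### B. Analysis of the Algorithm Performance

**Theorem 1 (Performance).** *Let $0<\varepsilon\le1/6$, and take*
$$B=2+3\ln\big(2\ln(1/\varepsilon)\big),\qquad f(y)\propto e^{-\cosh(y/3)}\ \text{ on }[-B,B].$$
*For strictly convex costs, $V(\mathrm{PLG})\ge(1-\varepsilon)V^{\rm off}(1)$. Consequently, (1) holds for all instances with*
$$K=4+6\ln\big(2\ln(1/\varepsilon)\big).$$

A different density attains the optimal leading constant.

**Theorem 2 (Optimal capacity factor).** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/6$,*
$$2\log_2\log_2(1/\varepsilon)-9\ \le\ K^\star(\varepsilon)\ \le\ 2\log_2\log_2(1/\varepsilon)+C .$$
*The upper bound is attained by PLG. The lower bound already holds for arbitrage, against every causal policy that knows the price distribution.*

Thus, up to a fixed offset in capacity, every two additional copies of the clairvoyant's capacity square the worst-case relative shortfall. The constant $C$ in our proof is very large, so Theorem 1 is the bound to use at practical tolerances.

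**Corollary 1 (Unknown distribution).** *With the capacity of either upper bound, a single causal policy that knows neither the law of $g_t$ nor $D$ has value at least $(1-\varepsilon)V^{\rm off}(1)$.*

**Remark 1 (Value of storage).** With $K$ as in Theorem 1,
$$(1-\varepsilon)V^{\rm off}(S/K)\le V^{\rm on}(S)\le V^{\rm off}(S).$$
Two perfect-foresight valuations therefore bracket the value of the stochastic control problem.

**Remark 2 (Dissipation).** For a battery on $[0,S]$ with $\lambda<1$, and $K$ as in either upper bound,
$$V^{\rm on}_\lambda(KS)\ge(1-\varepsilon)V^{\rm off}_\lambda(S)-(1-\lambda)(K+1)DS. \tag{4}$$
Some additive term is unavoidable. Suppose that $p_t\in\{1,P\}$ takes both values, with $\lambda P>1\ge\lambda\,\mathbb Ep_t$. The clairvoyant earns a positive arbitrage profit. A causal operator earns none at any capacity, because holding energy for a period never has a positive expected return.

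**Remark 3 (Dependence).** Assumption A2 cannot simply be dropped. Let the price be a simple random walk on $\{0,\dots,N\}$ that stays put when it would exit, and let $U^{\max}=-U^{\min}=1$. Then $V^{\rm off}(1)=N/(2N+2)$. The price has positive drift only at $0$, so $V^{\rm on}(K)\le K/(2N+2)$. Appendix B shows that the doubly logarithmic bound does survive arbitrary dependence within independent cycles.

## IV. Examples

### A. Arbitrage

Let $g_t(u)=p_tu$ and $\mathcal U=[-U,U]$, and let the price have a continuous distribution. Then $X_t(\theta)=-U$ if $p_t>\theta$ and $X_t(\theta)=U$ if $p_t<\theta$. The root equation in (2) becomes
$$\mathbb P\big(p_t>\vartheta(y)\big)=\frac{F(y)-F(y-U)}{F(y+U)-F(y-U)}.$$
Each storage level is thus assigned a price quantile, and the assignment is the same for every price distribution.

### B. Size of the Factor

The table compares Theorem 1 with the factor $(1-\varepsilon)/\varepsilon$. The latter follows from [6] for unit trades when the clairvoyant has unit capacity. That guarantee also holds against unlimited storage, which is why it deteriorates so quickly.

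| $\varepsilon$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| $(1-\varepsilon)/\varepsilon$ | 9 | 99 | 999 | 999,999 |
| Theorem 1, rounded up | 14 | 18 | 20 | 24 |

## V. Conclusion

Under i.i.d. convex costs and without dissipation, a capacity factor of $2\log_2\log_2(1/\varepsilon)+O(1)$ is necessary and sufficient to recover a fraction $1-\varepsilon$ of the clairvoyant value of storage. A modified greedy algorithm attains this factor.

Three questions are left open here. i) What is $K^\star(\varepsilon)$ at moderate tolerances? ii) What is the factor for Markov disturbances, as a function of their mixing properties? iii) Does a similar law hold for storage networks, where the reduction to scalar balancing problems is unavailable?

## Appendix A. Proofs for the IID Case

We first decompose the cost by price. We then bound the clairvoyant's loss and compute the loss of PLG at each price, and finally compare the two.

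### 1. Decomposition by price

Choose $\theta^\star\in[-D,D]$ with $\mathbb EX_t(\theta^\star)=0$. Define
$$e_t(u,\theta)=\begin{cases}(u-X_t(\theta))^+,&\theta>\theta^\star,\\ (X_t(\theta)-u)^+,&\theta<\theta^\star,\end{cases}\qquad m(\theta)=\mathbb E\,e_t(0,\theta).$$
The *loss at price $\theta$* of a policy is $L_T(\theta)=\frac1T\sum_{t\le T}\mathbb E\,e_t(u_t,\theta)$.

**Lemma 1.** *For any policy with finite capacity, causal or not,*
$$\frac1T\,\mathbb E\sum_{t=1}^T\big[g_t(0)-g_t(u_t)\big]=\int_{-D}^D\big[m(\theta)-L_T(\theta)\big]\,d\theta+O(1/T).$$

*Proof.* We have
$$g_t(u)-\theta^\star u-\min_{v\in\mathcal U}\big[g_t(v)-\theta^\star v\big]=\int_{-D}^De_t(u,\theta)\,d\theta. \tag{5}$$
For $u\ge X_t(\theta^\star)$, both sides equal the area of $\{(v,\theta):v<u,\ \theta^\star<\theta<g_t'(v)\}$. The other case is symmetric. Subtract (5) at $u_t$ from (5) at $0$, and use that $\sum_tu_t=s_{T+1}-s_1$ is bounded. ∎

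Reflection of $u$, $s$ and $\theta$ exchanges the two ranges of prices. We therefore treat only $\theta>\theta^\star$, where $\mathbb EX_t(\theta)\ge0$ and $m(\theta)=\mathbb EX_t(\theta)^-$.

### 2. The clairvoyant's loss

**Lemma 2.** *Let $X,X_1,X_2,\dots$ be i.i.d. in $[-1,1]$ with mean $\mu\ge0$. There is a number $\ell\in[0,\mathbb EX^-]$ such that every random action sequence feasible for unit capacity satisfies*
$$\mathbb E\sum_{t=1}^T(u_t-X_t)^+\ge T\ell-1.$$
*Moreover:*

*(a) If $\mu=0$, then $\ell\ge\mathbb EX^2/4$.*

*(b) If $\kappa>0$ and $\mathbb Ee^{-\kappa X}=1$, then $\ell\ge\mu/(e^{2\kappa}-1)$.*

*(c) If $\mu>0$, then $\ell\ge\mu\,\psi(1.05)/20$, where $\psi(x)=\mathbb P(M>x)$ and $M=\sup_{n\ge0}(-X_1-\dots-X_n)$.*

*Proof.* Consider greedy balancing on $[0,1]$:
$$z_{t+1}=z_t+X_t+a_t-b_t,\qquad a_t=(z_t+X_t)^-,\quad b_t=(z_t+X_t-1)^+.$$
This is a Feller chain on a compact interval, so it has a stationary law. Start it in that law, independently of the $X_t$, and set $\ell=\mathbb Ea_t\le\mathbb EX^-$. Then $\mathbb Eb_t=\ell+\mu$ and $a_t,b_t\in[0,1]$.

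Any trajectory $s_t\in[0,1]$ satisfies
$$(s_{t+1}-z_{t+1})^++a_t\le(s_t-z_t)^++(u_t-X_t)^+.$$
Indeed, the left side is $0$ if $z_t+X_t>1$, and is $(s_{t+1}-z_t-X_t)^+$ otherwise. Summing proves the first claim.

(a) Stationarity of $(z_t-\frac12)^2$ gives $\mathbb EX^2=\mathbb E[a_t+a_t^2+b_t+b_t^2]\le4\ell$.

(b) Stationarity of $e^{-\kappa z_t}$ gives $\mathbb E[e^{\kappa a_t}-1]=e^{-\kappa}\,\mathbb E[1-e^{-\kappa b_t}]$. Bounding both sides by chords on $[0,1]$ yields
$$\ell(e^\kappa-1)\ge e^{-\kappa}(1-e^{-\kappa})(\ell+\mu),$$
which is (b).

(c) The variable $M$ has finite mean and the same law as $(M-X)^+$, with $X$ independent of $M$. Hence $I(z)=\mathbb E(M-z)^+$ satisfies $\mathbb EI(z+X)=I(z)$ for $z\ge0$. Also, $I$ is convex and has slope $-1$ on $z<0$. Stationarity of $I(z_t)$ gives
$$\ell=\mathbb E\big[I(1)-I(1+b_t)\big]\ge(\ell+\mu)\big[I(1)-I(2)\big]\ge\mu\int_1^{1.05}\psi(x)\,dx.\qquad∎$$

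### 3. Structure of the online optimization

Write $G(y)=\int_{-\infty}^yF(x)\,dx$. For each $\theta$, let $y_\theta$ be any minimizer of $\theta y-h(y)$ on $[-B,B]$.

**Lemma 3.** *The function $h$ is concave, and the following hold for PLG.*

*(a) For every $\theta$, the level $s_{t+1}$ lies between $y_\theta$ and $s_t+X_t(\theta)$.*

*(b) Changing the initial level changes the actions by at most $2B$ in total.*

*(c) The law $F$ is stationary. Under it, the loss at a price $\theta>\theta^\star$ is*
$$L(\theta)=\mathbb E\,G\big(y_\theta-X_t(\theta)\big)-G(y_\theta). \tag{6}$$

*(d) If $y_\theta>-B$, then $R(y_\theta,\theta)\ge0$, with equality if also $y_\theta<B$.*

*Proof.* Fix $\theta$ and write $X=X_t(\theta)$. Put $\alpha(r)=\mathbb P(-X>r)$ for $r>0$, and $\alpha(r)=-\mathbb P(-X<r)$ for $r<0$. Then
$$\frac{R(y,\theta)}{f(y)}=\int_{-1}^1\frac{f(y+r)}{f(y)}\,\alpha(r)\,dr. \tag{7}$$
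By log-concavity, $f(y+r)/f(y)$ is nonincreasing in $y$ for $r>0$ and nondecreasing in $y$ for $r<0$. So (7) is nonincreasing in $y$.

The function $R$ is also continuous and nonincreasing in $\theta$, with $R(y,-D)\ge0\ge R(y,D)$. It follows that $R(y,\vartheta(y))=0$ and that $\vartheta$ is nonincreasing. Thus $h$ is concave.

(a) In terms of $x=s_t+u$, the objective of (3) is, up to a constant,
$$\big[g_t(x-s_t)-\theta(x-s_t)\big]+\big[\theta x-h(x)\big].$$
The first bracket is strictly convex with minimizer $s_t+X_t(\theta)$. The second is convex with minimizer $y_\theta$. A feasible point outside the interval between these minimizers is strictly improved by moving to the nearer endpoint, which is also feasible.

(b) The optimality conditions of (3) give a price $\theta$ such that $X_t(\theta)=u_t$ and $s_{t+1}$ is a valid choice of $y_\theta$. By (a), a second trajectory $\tilde s$ has $\tilde s_{t+1}$ between $s_{t+1}$ and $s_{t+1}+(\tilde s_t-s_t)$. The gap therefore never changes sign or grows, and its total variation is at most $2B$.

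(c) Let $s_t$ have law $F$. It is independent of $g_t$. Apply (a) with $\theta=\vartheta(y)$ and $y_\theta=y$. Since $R(y,\vartheta(y))=0$ and $F$ is continuous,
$$\mathbb P(s_{t+1}<y)\le\mathbb P\big(s_t+X_t(\vartheta(y))\le y\big)=F(y)\le\mathbb P(s_{t+1}\le y).$$
This holds for all $y\in(-B,B)$, so $s_{t+1}$ has law $F$.

Part (a) also gives
$$(u_t-X_t(\theta))^+=(y_\theta-s_t-X_t(\theta))^+-(y_\theta-s_{t+1})^+.$$
Taking expectations proves (6).

(d) For $-B<y<y_\theta$, concavity of $h$ gives $\vartheta(y)\ge\theta$, so $R(y,\theta)\ge0$. Likewise $R(y,\theta)\le0$ for $y_\theta<y<B$. Let $y\to y_\theta$. ∎

### 4. Comparison at each price

Let $\ell(\theta)$ be the number in Lemma 2 for $X=X_t(\theta)$. It suffices to prove
$$L(\theta)\le\max\{\ell(\theta),\ \varepsilon\,m(\theta)\}\qquad\text{for all }\theta>\theta^\star. \tag{8}$$
Indeed, $\ell\le m$, so (8) gives $m-L\ge(1-\varepsilon)(m-\ell)$. The clairvoyant's loss is at least $\ell-1/T$. The same holds below $\theta^\star$ by reflection. Lemmas 1 and 3(b) then give $V(\mathrm{PLG})\ge(1-\varepsilon)V^{\rm off}(1)$.

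**Lemma 4.** *Suppose that $B\ge2$, $f\le1/2$, $F(-B+2)\le\varepsilon$, and $\ln f$ is Lipschitz on $[-B,B]$. Let $y_0\le0$ be the smallest maximizer of $f$. Fix $\theta>\theta^\star$, and write $X=X_t(\theta)$, $\mu=\mathbb EX$ and $y=y_\theta$. Then the inequality in (8) holds, except possibly when*
$$\mu>0,\qquad -B+1\le y<y_0+1,\qquad R(y,\theta)=0. \tag{9}$$
*In that case, let $k>0$ be the right derivative of $\ln f$ at $y-1$. Then*
$$L(\theta)\le2\,\ell(\theta)\max_{|r|\le1}f(y+r)\,e^{(2-r)k}. \tag{10}$$

*Proof.* If $y<-B+1$, then (6) gives $L\le F(y+1)\,\mathbb EX^-\le\varepsilon m$.

If $\mu=0$, then $G''=f\le1/2$ gives $L\le\mathbb EX^2/4\le\ell$, by Lemma 2(a).

Now let $\mu>0$ and $y\ge-B+1$. The function $F$ is concave on $[y_0,\infty)$. If $y\ge y_0+1$, Jensen's inequality would give $R(y,\theta)\le F(y-\mu)-F(y)<0$, contrary to Lemma 3(d). Hence (9) holds.

Log-concavity gives $f(y+r)/f(y)\le e^{kr}$ for $r\in[0,1]$, and the reverse inequality for $r\in[-1,0]$. By (7),
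$$0\le\int_{-1}^1e^{kr}\alpha(r)\,dr=\frac{\mathbb Ee^{-kX}-1}{k}.$$
Since $\mu>0$, there is $\kappa\in(0,k]$ with $\mathbb Ee^{-\kappa X}=1$.

Let $A=\max_{|r|\le1}f(y+r)e^{-\kappa r}$. Comparing second derivatives gives
$$G(y-x)-G(y)+xF(y)\le\frac A{\kappa^2}\big(e^{-\kappa x}-1+\kappa x\big),\qquad|x|\le1.$$
Taking expectations yields $L\le A\mu/\kappa$. By Lemma 2(b), $\ell\ge\mu e^{-2\kappa}/(2\kappa)$. Thus $L\le2Ae^{2\kappa}\ell$, and $\kappa\le k$ gives (10). ∎

**Proof of Theorem 1.** Since $B\ge5$, the normalizing constant of $f$ is at least
$$2\sum_{j=1}^5e^{-\cosh(j/3)}>2\,(0.34+0.29+0.21+0.13+0.06)>2.$$
So $f(y)\le\frac12e^{-\cosh(y/3)}$.

Put $x=B-2$, so that $e^{x/3}=2\ln(1/\varepsilon)$. Then $\cosh(x/3)\ge\ln(1/\varepsilon)$ and $\sinh(x/3)\ge3/2$. Hence
$$F(-x)\le\frac{3\,e^{-\cosh(x/3)}}{2\sinh(x/3)}\le\varepsilon,$$
and Lemma 4 applies.

In case (9) we have $k=\frac13\sinh\frac{1-y}3$. For $|r|\le1$, set $a=-(y+r)/3$ and $b=(1+r)/3\in[0,2/3]$. Then
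$$(2-r)k=(1-b)\sinh(a+b)\le(1-b)e^b\cosh a\le\cosh\frac{y+r}3.$$
The maximum in (10) is therefore at most $1/2$, which proves (8). ∎

### 5. The sharp upper bound

Let $\varphi(d)=2^d+2d$, and let $W\ge1$ be a constant chosen below. Define an even continuous function $w$, constant on $[-W,W]$, by
$$w(-W-d)=\varphi'(d)\,e^{-\varphi(d)},\qquad d\ge0.$$
Its primitive $\Phi(y)=\int_{-\infty}^yw$ satisfies $\Phi(-W-d)=e^{-\varphi(d)}$.

At $-W-d$, the logarithmic derivative of $w$ is
$$k(d)=\varphi'(d)-(\ln2)\Big(1-\frac2{\varphi'(d)}\Big).$$
This is increasing in $d$ and at least $2$, so $w$ is log-concave.

The next lemma treats small and large downward moves separately. The largest moves determine the base $2$, because two of them suffice to exhaust the clairvoyant's storage.

**Lemma 5.** *There is an absolute constant $d_0\ge1$ with the following property. Let $d\ge d_0$, $y=-W-d$ and $\Lambda=2^d$. If $X\in[-1,1]$ has positive mean and $\mathbb E\Phi(y-X)=\Phi(y)$, then*
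$$\psi(1.05)\ge e^{-\Lambda}/\Lambda.$$

*Proof.* Let $Y_n=y-X_1-\dots-X_n$, which tends to $-\infty$. Let $N$ be the first $n$ with $Y_n>y$. Put $\rho=\mathbb P(N=\infty)>0$, and let $H=Y_N-y\in(0,1]$ when $N<\infty$. The maximum $M$ is the sum of the successive ladder heights. These are independent copies of $H$, and the sequence terminates with probability $\rho$ at each stage.

The monotonicity of (7), applied to $w$, shows that $\mathbb E\Phi(x-X)\ge\Phi(x)$ for $x\le y$. So $\Phi(Y_{n\wedge N})$ is a bounded submartingale, and
$$\Phi(y)\le\mathbb E[\Phi(y+H);N<\infty].$$
Equivalently,
$$\rho\le\mathbb E\big[e^{\Lambda(1-2^{-H})+2H}-1;\ N<\infty\big]. \tag{11}$$
Suppose that $\psi(1.05)<\gamma:=e^{-\Lambda}/\Lambda$. We bound the right side of (11).

*Heights at most $0.35$.* Let $\kappa=\Lambda/1.4$. We claim that
$$\mathbb E\big[e^{\kappa\min(H,0.35)};N<\infty\big]\le1.$$
Otherwise this expectation equals $1$ at some $\kappa'\in(0,\kappa)$. Exponentiate $\kappa'$ times the running sum of the truncated ladder heights, and set the result to $0$ after termination. This is a martingale with mean $1$. Stop it when the sum first exceeds $1.05$, at which time the sum is at most $1.4$. We obtain $1\le e^\Lambda\psi(1.05)$, a contradiction.

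The claim implies $\mathbb E[e^{\kappa H}-1;N<\infty,H\le0.35]\le\rho$. The exponent in (11) is at most $(\Lambda\ln2+2)H$. For large $\Lambda$ this is at most $0.98\kappa H$, because $1.4\ln2<0.98$. By convexity, these heights contribute at most $0.98\rho$.

*Larger heights.* Let $\rho_z=\mathbb P(N<\infty,H>z)$. At least $n$ ladder heights exceed $z$ with probability $(\rho_z/(\rho+\rho_z))^n$, and then $M>nz$. Taking $(z,n)=(0.35,3)$ and $(0.525,2)$ gives, for large $\Lambda$,
$$\rho_{0.35}\le2\rho\,\gamma^{1/3},\qquad\rho_{0.525}\le2\rho\,\gamma^{1/2}.$$

Since $1-2^{-0.525}<0.31$ and $H\le1$, dividing (11) by $\rho$ now yields
$$1\le0.98+2\gamma^{1/3}e^{0.31\Lambda+2}+2\gamma^{1/2}e^{\Lambda/2+2}.$$
The last two terms tend to $0$ as $\Lambda\to\infty$. This is a contradiction once $d$ exceeds an absolute constant. ∎

**Proof of Theorem 2, upper bound.** With $\Lambda=2^d$,
$$w(-W-d)=(\Lambda\ln2+2)\,\Lambda^{-2/\ln2}\,e^{-\Lambda}.$$
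Since $2/\ln2>2$, we may enlarge $d_0$ so that this is at most $e^{-\Lambda}/(20\Lambda)$ for $d\ge d_0$. The constant $d_0$ does not depend on $W$. Take
$$W=e^{3k(d_0+1)},\qquad B=W+2+\log_2\ln(1/\varepsilon),\qquad f\propto w\ \text{ on }[-B,B].$$
The normalizing constant is at least $2Ww(0)\ge1$. Hence $f\le w$ and $f\le1/(2W)$, and $F(-B+2)\le\Phi(-B+2)\le\varepsilon$. Lemma 4 applies with $y_0=-W$.

Consider case (9), and write $y=-W-d$ with $d>-1$.

If $d\le d_0$, the maximum in (10) is at most $e^{3k(d_0+1)}/(2W)=1/2$. Thus $L\le\ell$.

If $d>d_0$, then $f\le f'$ on $[y-1,y+1]$. Comparing second derivatives gives
$$G(y-x)-G(y)+xF(y)\le F(y-x)-F(y)+xf(y),\qquad|x|\le1.$$
Take expectations and use $R(y,\theta)=0$. This gives
$$L\le\mu f(y)\le\frac{\mu e^{-\Lambda}}{20\Lambda}.$$
On $[-B,B]$ the function $F$ is an increasing affine function of $\Phi$, so $\mathbb E\Phi(y-X)=\Phi(y)$. Lemmas 5 and 2(c) give $\ell\ge\mu e^{-\Lambda}/(20\Lambda)\ge L$.

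Thus (8) holds with $K=2B\le2\log_2\log_2(1/\varepsilon)+2W+4$. ∎

### 6. The lower bound

**Proof of Theorem 2, lower bound.** Let $n=\lceil\log_2(1/\varepsilon)\rceil$. We may assume $n\ge16$, since otherwise the claimed bound is negative.

Take $S=U^{\max}=-U^{\min}=1$. For $i=1,\dots,n$, put $q_i=2^{-i}$ and $c_i=1/(i^2q_i^2)$. With $\xi_t$ i.i.d. uniform on $[0,1]$, let $g_t(u)=p_tu$, where
$$p_t=\sum_{i=1}^nc_i\big(\mathbf 1\{\xi_t<q_i\}-\mathbf 1\{\xi_t>1-q_i\}\big).$$
The clairvoyant can hold a unit exactly when the price is about to rise. Every summand is nonincreasing in $\xi_t$, so
$$V^{\rm off}(1)\ge\mathbb E(p_2-p_1)^+=2\sum_ic_iq_i(1-q_i)=:V_0.$$

For a causal policy on $[0,K]$, define the nonnegative numbers
$$L_i=\frac1T\sum_{t\le T}\mathbb E\big[(1+u_t)\mathbf 1\{\xi_t<q_i\}\big],\qquad L_i'=\frac1T\sum_{t\le T}\mathbb E\big[(1-u_t)\mathbf 1\{\xi_t>1-q_i\}\big].$$
Its average saving is $\sum_ic_i(2q_i-L_i-L_i')$. Using $\sum_{i\le n}2^i/i^2\le2^n\le2/\varepsilon$, we have
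$$2\sum_ic_iq_i-(1-\varepsilon)V_0=2\sum_i\frac1{i^2}+\varepsilon V_0<3.3+4.$$
Suppose that (1) holds. Then some causal policy and some large $T$ satisfy
$$\max(L_i,L_i')+K/T\le8i^2q_i^2\qquad\text{for all }i\le n. \tag{12}$$

Put $G_T(y)=\frac1T\sum_{t\le T}\mathbb E(y-s_t)^+$ and $\Delta(y)=G_T(y+1)-G_T(y)\ge0$. Thus $\Delta(y)$ is the average unfilled part of the layer $[y,y+1]$, and $\Delta(y)=0$ for $y\le-1$.

Let $X_t=1-2\cdot\mathbf 1\{\xi_t<q_i\}$. Since $|u_t|\le1$,
$$(1+u_t)\mathbf 1\{\xi_t<q_i\}=(u_t-X_t)^+\ge(y-s_t-X_t)^+-(y-s_{t+1})^+.$$
By causality, $X_t$ is independent of $s_t$. Averaging gives
$$L_i\ge q_i\Delta(y)-(1-q_i)\Delta(y-1)-K/T.$$
With (12), this yields
$$\Delta(y-1)\ge q_i\big(\Delta(y)-8i^2q_i\big)\qquad\text{for all }y\text{ and all }i\le n. \tag{13}$$

The reflection $s\mapsto K-s$, $\xi\mapsto1-\xi$ exchanges $L_i$ with $L_i'$. It replaces $\Delta(\frac{K-1}2)$ by $1-\Delta(\frac{K-1}2)$. We may therefore assume $\Delta(\frac{K-1}2)\ge\frac12$.

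Write $\Delta_j=\Delta(\frac{K-1}2-j)$ and $b_j=2^{j+4}-2j-15$. Then $\Delta_0\ge2^{-b_0}$. Suppose that $\Delta_j\ge2^{-b_j}$ and $2^{j+4}\le n$. For $i=2^{j+4}-3$ we have $8i^2q_i\le2^{-b_j-1}$, so (13) gives
$$\Delta_{j+1}\ge2^{-i-b_j-1}=2^{-b_{j+1}}.$$
By induction, $\Delta_{j+1}>0$ for $j=\lfloor\log_2n\rfloor-4$. This requires $\frac{K-1}2-j-1>-1$. Hence
$$K>2j+1>2\log_2n-9.\qquad∎$$

### 7. Unknown distribution and dissipation

**Proof of Corollary 1.** Enumerate the rules (3) that use the cost $g_t(u)+\eta u^2$ with rational $\eta>0$, and a concave piecewise linear $h$ with rational slopes and breakpoints. Let $v_n(r)$ be the expected average saving of rule $r$ over $n$ periods, starting from level $0$.

The proof of Lemma 3(b) applies to all these rules, so
$$\liminf_{N\to\infty}v_N(r)\ge v_n(r)-2BD/n.$$
For fixed $n$ and $\eta$, the value $v_n$ is continuous in $h$ under uniform convergence, because (3) has a unique minimizer. Approximating PLG therefore gives
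$$\sup_r\liminf_{N\to\infty}v_N(r)\ge(1-\varepsilon)V^{\rm off}(1).$$

Divide time into epochs of lengths $1,2,3,\dots$. Before epoch $N\ge3$, simulate the first $N$ rules on $\lfloor(N-1)/2\rfloor$ disjoint stretches of $N$ past periods. During the epoch, use the rule with the best simulated average. Savings per period are bounded by $D$. By Hoeffding's inequality and a union bound, the expected maximal estimation error is $O(D\sqrt{\ln N/N})$. Starting the epoch from a level other than $0$ costs at most $2BD$ in total. Averaging over epochs proves the claim. ∎

**Proof of (4).** Apply the actions of a non-dissipative policy on $[0,KS]$ to the dissipative battery, and truncate discharges when it is empty. The gap between the two levels stays nonnegative. Dissipation increases it by at most $(1-\lambda)KS$ per period, and each truncation reduces it by the amount truncated. Hence
$$V^{\rm on}_\lambda(KS)\ge V^{\rm on}(KS)-(1-\lambda)DKS.$$
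Conversely, apply the dissipative clairvoyant's actions to a non-dissipative battery, and truncate charges when it is full. The same argument gives $V^{\rm off}(S)\ge V^{\rm off}_\lambda(S)-(1-\lambda)DS$. Combine these with (1). ∎

## Appendix B. Generalization to Non-IID Cases

Replace A2 by the assumption that consecutive *cycles* of $\tau$ periods are i.i.d. Within a cycle, the costs may have different distributions and arbitrary dependence. Independent days with a daily price shape and correlated wind are an example. Let $U=\max(U^{\max},-U^{\min})$.

**Theorem 3 (Independent cycles).** *For $0<\varepsilon\le1/2$, let $J=\lceil\log_2\ln(2/\varepsilon)\rceil$. Then*
$$V^{\rm on}\big((44+12J)\max\{S,\tau U\}\big)\ge(1-\varepsilon)V^{\rm off}(S).$$

The policy sets one shadow price per cycle. It refines the buffer partitioning of [4], [5] by using zones whose exponential decay rates double.

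*Proof.* Normalize $\max\{S,\tau U\}=1$. It suffices to compete with unit capacity, and we may again assume strict convexity.

Let $X(\theta)\in[-1,1]$ be the sum of $X_t(\theta)$ over a cycle, and let $\mu(\theta)=\mathbb EX(\theta)$. Choose $\theta^\star$ with $\mu(\theta^\star)=0$. Identity (5) holds in each period, so Lemma 1 applies with all quantities summed over a cycle.

*The policy.* For $0\le j\le J$, put $\kappa_j=2^j$ and $y_j=-19-6j$. Let $\theta_j$ be the largest root in $[\theta^\star,D]$ of
$$\mathbb Ee^{-\kappa_jX(\theta)}=1.$$
By continuity and Jensen's inequality, these roots exist and are nondecreasing in $j$. Write $\mu_j=\mu(\theta_j)$.

Maintain a virtual level on the real line, starting at $0$. If it equals $s$ at the start of a cycle, select the price $\vartheta(s)$ as follows:

- $\theta^\star$ if $|s|\le19$;
- $\theta_j$ if $y_{j+1}\le s<y_j$, for $j<J$;
- $\theta_J$ if $s<y_J$;
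- the mirror-image construction if $s>19$.

Throughout the cycle, the virtual actions are $X_t(\vartheta(s))$. The real level is the projection of the virtual level onto $[-B,B]$, where $B=22+6J$. Each real action lies between $0$ and the virtual action, so it is feasible.

*Tails.* Let $s_n$ be the virtual level at the start of cycle $n$. The variable $E_n=(y_J-1-s_n)^+$ satisfies $E_{n+1}\le(E_n-X(\theta_J))^+$, with $X$ evaluated on cycle $n$. The maximal inequality for the exponential martingale gives
$$\mathbb P(E_n>x)\le e^{-\kappa_Jx}.$$
Together with the mirror bound, this shows that $\mathbb E|s_n|$ is bounded and that
$$\mathbb P(|s_n|>B-1)\le2e^{-\kappa_J}\le\varepsilon. \tag{14}$$

*Drifts.* Let $\langle\cdot\rangle$ denote expectation averaged over the first $N$ cycles. The averaged increment of any Lipschitz function of $s_n$ is $o(1)$ as $N\to\infty$. In particular, $\langle\mu(\vartheta(s))\rangle=o(1)$. Define
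$$Q_j=\big\langle\mu(\vartheta(s))\,\mathbf 1\{s<y_j\}\big\rangle.$$

First take the test function whose derivative is the projection of $s$ onto $[-18,18]$. Its expected increment is $-18|\mu(\vartheta(s))|$ when $|s|>19$, and at most $\frac12\mathbb EX(\theta^\star)^2$ otherwise. The upward and downward drifts balance, so
$$36\,Q_0\le\tfrac12\,\mathbb EX(\theta^\star)^2+o(1).$$
Since $X(\theta^\star)\le X(\theta_0)$, we have $\mathbb EX(\theta^\star)^2\le\mathbb EX(\theta_0)^2+2\mu_0$. Since $e^{-x}-1+x\ge x^2/e$ for $x\le1$, we have $\mathbb EX(\theta_0)^2\le e\mu_0$. Therefore
$$Q_0\le\frac{e+2}{72}\,\mu_0+o(1)\le\tfrac12e^{-2}\mu_0+o(1).$$

For $j\ge1$, take the test function $\Psi$ with
$$\Psi'(s)=-\exp\big(-\kappa_{j-1}\min\{(s-y_j-1)^+,4\}\big).$$
Its expected increment is $-\mu(\vartheta(s))$ for $s<y_j$, and $-e^{-2\kappa_j}\mu(\vartheta(s))$ for $s\ge y_{j-1}$. In between, the price is $\theta_{j-1}$, and the expected increment is nonpositive because
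$$\Psi(s+x)-\Psi(s)\le|\Psi'(s)|\,\frac{e^{-\kappa_{j-1}x}-1}{\kappa_{j-1}}.$$
Drift balance now gives $Q_j\le e^{-2\kappa_j}Q_{j-1}+o(1)$. As $\mu_0\le\mu_j$,
$$Q_j\le\tfrac12\,\mu_je^{-2\kappa_j}+o(1),\qquad0\le j\le J. \tag{15}$$

*Comparison.* Fix $\theta>\theta^\star$. If $\theta\ge\theta_J$, the virtual actions have no loss at $\theta$. Otherwise, let $j$ be the least index with $\theta<\theta_j$. The virtual loss per cycle is then
$$\big\langle(\mu(\vartheta(s))-\mu(\theta))^+\big\rangle\le Q_j.$$
The clairvoyant's loss at $\theta$ is at least its loss at $\theta_j$. Aggregating each cycle can only lower that loss, so Lemma 2(b) bounds it below by $\mu_je^{-2\kappa_j}-1/N$. By (15), the virtual loss is at most half the clairvoyant's loss, up to $o(1)$ uniformly in $\theta$.

Projection affects a cycle only if $|s_n|>B-1$. It then increases the loss in period $t$ by at most $X_t(\theta)^-$. The level $s_n$ is independent of cycle $n$, so (14) bounds the expected increase per cycle by $\varepsilon m(\theta)$.

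Since $\frac12\le1-\varepsilon$, the real loss is at most $1-\varepsilon$ times the clairvoyant's loss, plus $\varepsilon m(\theta)+o(1)$. Prices below $\theta^\star$ are symmetric, and Lemma 1 completes the proof. ∎
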